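# How Many Samples Does the Cross-Entropy Method Need? A Quasi-Polynomial Threshold for Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy method estimates the probability $p$ of a rare event by repeatedly sampling from a Gaussian, keeping the best samples and refitting the Gaussian to them. It is known to break down as the dimension $d$ grows. Beh, Shadmi & Simatos (2025) proved that polynomially many samples suffice when $p$ is bounded away from zero, with an implicit exponent. The sample size needed when $p\to0$ has remained open.

We analyze the weighted sample covariance matrices produced along the whole run and determine this sample size for half-spaces. For $p\to0$ with $\log(1/p)=d^{o(1)}$, the method passes from collapse to success at
$$\log n\sim\frac{2\log^2 d}{\big(1+\sqrt{1+\log d/\log(1/p)}\big)^2},$$
where $n$ is the number of samples per round. No polynomial suffices, and the threshold saturates at $d^{(1/2+o(1))\log d}$. This last size also suffices for convex events of bounded intrinsic dimension. For arbitrary events with $p$ bounded below, we obtain an explicit and sharp exponent. Finally, clipping the weights lowers the quasi-polynomial requirement to $d^{2+\varepsilon}$.

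## 1 Introduction

The cross-entropy (CE) method (Rubinstein, 1997; de Boer et al., 2005) trains a generative model on a selected part of its own output. It is a standard tool for estimating small failure probabilities, including those of learned controllers (O'Kelly et al., 2018). Its usual form fits a Gaussian with full covariance, using importance weights. This works well in low dimension, but the fitted covariance collapses in a few tens of dimensions, even when the event is a half-space (El Masri et al., 2021).

The collapse has often been attributed to a need for exponentially many samples. Beh, Shadmi & Simatos (2025) challenged this view by proving that a polynomial number is enough, *provided that the probability of the event does not tend to zero*. Beh, Morio & Simatos (2025) then found a polynomial phase transition for a single covariance update.

These results leave out the case for which the method was designed. When $p\to0$, the number of rounds diverges and the proposals become arbitrarily narrow in some directions. Moreover, every proposal is itself a noisy estimate. A lower bound for the algorithm must therefore exclude that earlier errors help it, and that later rounds repair a bad update. We deal with both possibilities and find a threshold that is neither polynomial nor exponential.

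**Summary of contributions.** We prove four results.

- We give conditions for the whole run to be accurate or to collapse. Both are expressed through the tail of a likelihood ratio, down to probability $1/d$.
- For half-spaces, we determine the critical value of $\log n$, including its leading constant, for fixed and for vanishing $p$.
- We extend the quasi-polynomial upper bound to convex events of bounded intrinsic dimension. For arbitrary events with $p$ bounded below, we make the polynomial exponent explicit.
- We show that weight clipping removes the quasi-polynomial barrier.

## 2 Related Work

The degeneracy of importance weights in high dimension is well documented (Au & Beck, 2003; Bengtsson et al., 2008; Rubinstein & Glynn, 2009). Chatterjee & Diaconis (2018) showed that, for a fixed proposal, $\log n$ must reach the typical value of the log-likelihood ratio under the target. Our upper bounds use their truncation argument.

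Beh, Shadmi & Simatos (2025) study a fixed number of CE rounds for events whose probability is bounded below. They prove that some polynomial sample size makes the final estimator consistent. We follow them in comparing the run with its infinite-sample version.

Closest to our lower bound is the work of Beh, Morio & Simatos (2025). They consider one importance-weighted covariance estimate, computed from $n=d^\kappa$ draws of a prescribed proposal. They show that the largest weights create a threshold in $\kappa$ for consistency in operator norm. They also identify cases in which the threshold is the inverse of the smallest eigenvalue of the proposal covariance. The link between large weights, outlying eigenvalues and this exponent is theirs.

Our results concern the full algorithm, with estimated levels, estimated proposals and a growing number of rounds. They cover $p\to0$, and the lower bound applies to the probability estimate that is finally returned. Weight clipping is an existing technique (Ionides, 2008; Koblents & Míguez, 2015; El-Laham et al., 2018). Our contribution there is the guarantee.

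## 3 Theoretical Setup

**Rare event.** Let $f=\mathcal N(0,I_d)$. We identify distributions with their densities. Let $\varphi:\mathbb R^d\to\mathbb R$ be a score whose law under $f$ has no atoms, and put $A_u=\{\varphi>u\}$. The goal is to estimate $p=f(A_q)>0$. For $u\le q$, let $\pi_u=f(\cdot\mid A_u)$ have mean $\mu_u$ and covariance $\Sigma_u$, and let $g_u=\mathcal N(\mu_u,\Sigma_u)$. In particular, $g_{-\infty}=f$.

**Algorithm.** Fix an elite fraction $\rho$ and set $\hat g_0=f$. Round $t$ draws $X_1,\dots,X_n$ independently from $\hat g_{t-1}$. Its level $\hat u_t$ is the minimum of $q$ and the $(\lceil\rho n\rceil+1)$-th largest score. The points of $A_{\hat u_t}$ are the *elite*. They receive weights $w_i\propto f(X_i)/\hat g_{t-1}(X_i)$ that sum to one, and
$$\hat\mu_t=\sum_i w_iX_i,\qquad \hat\Sigma_t=\sum_iw_i(X_i-\hat\mu_t)(X_i-\hat\mu_t)^\top,\qquad \hat g_t=\mathcal N(\hat\mu_t,\hat\Sigma_t).$$
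The run stops after the first round with $\hat u_t=q$. It then draws $m$ fresh points $X_i'$ from the last fit $\hat g$ and returns
$$\hat p=\frac1m\sum_{i=1}^m 1_{A_q}(X_i')\,\frac{f(X_i')}{\hat g(X_i')}.$$

**Objective.** We let $d\to\infty$, and $\varphi,q,n$ may depend on $d$.

- The method *succeeds* if it stops within $O(1+\log(1/p))$ rounds with probability tending to one, and $\hat p/p\to1$ in probability whenever $m\to\infty$.
- The method *collapses* if there is $c>0$ such that, for every $m\le e^{d^c}$,
$$\mathbb P\big(\text{it stops within }e^{cd}\text{ rounds and }\hat p>p\,e^{-d^c}\big)\to0.$$

The accuracy of a fit $\hat g=\mathcal N(\hat\mu,\hat\Sigma)$ to $g=\mathcal N(\mu,\Sigma)$ is measured by
$$\Delta(\hat g,g)=|\Sigma^{-1/2}(\hat\mu-\mu)|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F .$$

**Population paths.** Fix a tolerance $\zeta$ and a horizon $T$. A pair $(u,v)$ with $u<q$ and $v\le q$ is a *step* if $g_u(A_v)\ge\rho-\zeta$ and, unless $v=q$, also $g_u(A_v)\le\rho+\zeta$. A *path* is a chain of at most $T$ steps from $-\infty$ that either ends at $q$ or has exactly $T$ steps. Paths describe the infinite-sample algorithm with slightly inexact quantiles. Every shorter chain of steps from $-\infty$ extends to a path.

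## 4 Main Results

**Assumption 4.1 (Scaling).**

1. The parameters $\rho\in(0,\frac12)$ and $\zeta\in(0,\rho/2]$ are fixed.
2. $\rho n\ge d+1$ and $\log n=d^{o(1)}$.
3. $T=d^{o(1)}$.
4. There is $1\le M=d^{o(1)}$ such that $\pi_u\big(|\theta^\top\Sigma_u^{-1/2}(x-\mu_u)|>Mt\big)\le e^{1-t}$ for all $u\le q$, unit vectors $\theta$ and $t>0$.

**Role of the assumptions.**

- Condition 2 makes every fitted covariance nonsingular almost surely. It allows all quasi-polynomial sample sizes.
- Condition 4 holds with $M=1$ for convex events, and with $M=O(1)$ for arbitrary events when $p$ is bounded below.
- The quantities $\zeta$ and $T$ are used only in the analysis. The conditions on $\rho$ and $n$ remain in force throughout.

### 4.1 General Events: A Coverage Criterion

For a step $(u,v)$, write $r_{uv}=\pi_v/g_u$ and define
$$\Gamma(u,v)=d\;\mathbb E_{\pi_v}\min\{1,\ d\,r_{uv}/n\},\qquad \Lambda(u,v)=d\;\pi_v(r_{uv}>n/d).$$
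Both quantities are deterministic, and $\Lambda\le\Gamma$.

**Theorem 4.2 (Coverage criterion).** *Let Assumption 4.1 hold and fix $\varepsilon\in(0,1)$.*

*(i) Suppose that every step of every path has $\Gamma\le d^{-\varepsilon}$. Then, with probability tending to one, the levels of the run up to round $T$ form a path, and $\Delta(\hat g_t,g_{\hat u_t})\le d^{-\varepsilon/4}$ in each of these rounds.*

*(ii) Suppose that the sets $A_u$ are convex, that $\varphi$ depends on $k=d^{o(1)}$ coordinates, and that $\sup_{u\le q}(|\mu_u|+\|\Sigma_u^{-1}\|)=d^{o(1)}$. If every path contains a step with $\Lambda\ge d^{\varepsilon}$, then the method collapses.*

The algorithm is rotation equivariant, so the $k$ coordinates can be replaced by any unknown subspace.

The level $1/d$ has a simple origin. A whitened sample has squared norm about $d$, so a point of weight $w$ adds a rank-one term of size $wd$ to the covariance. This term becomes visible when $r_{uv}\approx n/d$. The sample size is thus tied to the $(1-1/d)$-quantile of the likelihood ratio, which can be far above its typical value.

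### 4.2 Half-Spaces: The Exact Threshold

Let $Q$ be the standard normal tail function. Let $\mu(u)$ and $\lambda(u)$ be the mean and variance of a standard normal variable conditioned to exceed $u$. For $\varphi(x)=x_1$, the infinite-sample levels before capping at $q$ are
$$u_1=Q^{-1}(\rho),\qquad u_{t+1}=\mu(u_t)+Q^{-1}(\rho)\sqrt{\lambda(u_t)}.$$

**Theorem 4.3 (Sharp threshold).** *Let $\varphi(x)=x_1$, and define $L$ as follows.*

*(a) If $p\to0$ and $\log(1/p)=d^{o(1)}$, let*
$$L=\frac{2\log^2 d}{\big(1+\sqrt{1+\log d/\log(1/p)}\big)^2}.$$

*(b) If $q$ is fixed and $u_s<q<u_{s+1}$ for some $s\ge1$, let $L=(\log d)/\lambda(u_s)$.*

*For every $\varepsilon\in(0,1)$, the method succeeds when $\log n\ge(1+\varepsilon)L$ and collapses when $\log n\le(1-\varepsilon)L$.*

The table gives the critical sample size in three regimes.

| Rarity | Critical $n$ |
|---|---|
| $1\ll\log(1/p)\ll\log d$ | $d^{(2+o(1))\log(1/p)}$ |
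| $p=1/d$ | $d^{(6-4\sqrt2+o(1))\log d}$ |
| $\log d\ll\log(1/p)=d^{o(1)}$ | $d^{(1/2+o(1))\log d}$ |

Every polynomial sample size collapses throughout case (a), although the Kullback–Leibler divergence of each step is bounded. Crude Monte Carlo needs only about $1/p$ samples. It is therefore cheaper than CE whenever $p\to0$ and $\log(1/p)\le(\frac12-\varepsilon)\log^2d$.

### 4.3 Beyond Half-Spaces: Convex Events and Events of Bounded Probability

We say that condition **(C)** holds if:

- $\varphi$ depends on a fixed number $k$ of coordinates, and the sets $A_u$ are convex;
- $\log(1/p)\le d^{o(1)}$;
- $g_u(A_u)\ge\rho_0$ for all $u\le q$, for a constant $\rho_0>\rho$.

The last requirement makes the infinite-sample levels increase. Half-spaces satisfy it with $\rho_0=\frac12$. All convex events satisfy it once $\rho$ is small enough in terms of $k$ (Lemma D.1).

**Corollary 4.4 (Convex events).** *Under (C), the method succeeds if $\log n\ge(\frac12+\varepsilon)\log^2d$ for some fixed $\varepsilon>0$.*

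By Theorem 4.3, the constant $\frac12$ is optimal, and distant half-spaces are a worst case for this class.

**Corollary 4.5 (Explicit polynomial exponent).** *Let $\varphi$ be any score as in Section 3, let $p\ge p_0>0$, and let $T=d^{o(1)}$. Let $\lambda_*\in(0,1)$ be a constant such that $\Sigma_u\succeq\lambda_*I$ at all levels $u<q$ of all paths. If*
$$n\ge d^{\max\{2,\,1/\lambda_*\}+\varepsilon}$$
*for a fixed $\varepsilon>0$, then $\max_{t\le T}\Delta(\hat g_t,g_{\hat u_t})\to0$ in probability. Each of these fits gives $\hat p/p\to1$ in probability whenever $m\to\infty$.*

One can always take $\lambda_*$ of order $p_0^2$. Theorem 4.3(b) shows that the exponent $1/\lambda_*$ cannot be lowered in general.

### 4.4 Clipped Weights: Back to a Polynomial

**Theorem 4.6 (Clipping).** *Assume (C) and fix $\varepsilon\in(0,1)$. In each round, cap the elite weights at $d^{\varepsilon/4}$ times their average, and then normalize them. The resulting method succeeds whenever $n\ge d^{2+\varepsilon}$.*

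The final estimator is not clipped, so it stays unbiased. The exponent $2$ is the smallest that allows $\Delta\to0$ in every round, because the unweighted first round already has Frobenius error of order $d/\sqrt n$.

## 5 Conclusion and Limitations

We located the sample size at which the Gaussian CE method starts to work on a rare half-space. It is quasi-polynomial in the dimension. The cause is a fraction $1/d$ of each intermediate target. Its large weights create outlying eigenvalues, from which later rounds do not recover. Clipping these weights restores a nearly quadratic sample size.

The threshold is sharp for $\log n$ to first order, and we do not describe the critical window. The collapse theorem requires convex events of intrinsic dimension $d^{o(1)}$, and the half-space theorem does not cover $\log(1/p)$ polynomial in $d$. Smoothed updates, structured covariances and the unweighted variant used in optimization need separate analyses.

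# Appendix

## A Useful Lemmas

**Notation.** The dimension $d$ is large throughout. The constants $c,C>0$ may depend on the fixed parameters, but not on $d$, the round or the level. All $d^{o(1)}$ terms are uniform in the same sense.

### A.1 Known results

**(F1)** (Lovász & Vempala, 2007, Lemma 5.7 and Theorem 5.14.) A real log-concave variable with $\mathbb EY^2\le1$ satisfies $\mathbb P(|Y|>t)\le e^{1-t}$. An isotropic log-concave density on $\mathbb R^k$ is at most $C_k$ everywhere, and at least $c_k$ on the centered ball of radius $1/9$.

**(F2)** (Caffarelli, 2000.) If $A$ is convex, then $\pi=f(\cdot\mid A)$ is the image of $f$ under a 1-Lipschitz map. Consequently:

- its covariance is at most $I$;
- an $H$-Lipschitz function exceeds its mean by $Ht$ with probability at most $e^{-t^2/2}$;
- the $t$-neighborhood of a set $E$ has mass at least $\Phi(\Phi^{-1}(\pi(E))+t)$, where $\Phi=1-Q$.

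**(F3)** (Tropp, 2012.) Consider a sum of independent positive semidefinite $j\times j$ matrices of norm at most $b$. If its mean is at least $\frac34I$, then the sum is at least $\frac12I$ with probability at least $1-je^{-c/b}$.

**(F4)** For $u\ge0$, the standard Mills ratio estimates give
$$Q(u)\asymp\frac{e^{-u^2/2}}{1+u},\qquad \mu(u)-u\asymp\sqrt{\lambda(u)}\asymp\frac1{1+u},\qquad \lim_{u\to\infty}u^2\lambda(u)=1.$$
The function $\lambda$ is decreasing on $\mathbb R$ (Sampford, 1953), and $\lambda(0)=1-2/\pi<\frac12$.

### A.2 Sampling lemmas

**Lemma A.1 (Nearby Gaussians).** *If $\Delta(\hat g,g)\le\delta\le c$, then $\mathrm{TV}(\hat g,g)\le C\delta$ and*
$$g(g>e\hat g)+\hat g(\hat g>eg)\le Ce^{-c/\delta}.$$
*Consequently, for every density $\pi$ and every $x>0$,*
$$\pi(\pi/\hat g>ex)\le\pi(\pi/g>x)+Cxe^{-c/\delta}.\tag{1}$$

*Proof.* Use coordinates in which $g$ is standard. Then $\log(g/\hat g)$ is a quadratic polynomial. Its Hessian has Frobenius norm $O(\delta)$, its linear part has norm $O(\delta)$, and its mean is $\mathrm{KL}(g\|\hat g)=O(\delta^2)$. Pinsker's inequality bounds the total variation, and Bernstein's inequality bounds $g(g>e\hat g)$. Since $\Delta(g,\hat g)\le C\delta$, the roles of $g$ and $\hat g$ can be exchanged. For (1), note that on $\{\pi/\hat g>ex,\ \pi/g\le x\}$ we have $g>e\hat g$ and $\pi\le xg$. ∎

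**Lemma A.2 (Elite sample).** *Consider a round with proposal $\hat g$, level $v$ and $K$ elite points, so that $\rho n\le K\le n$. Given $v$ and the elite indices, these points are i.i.d. from $\nu=\hat g(\cdot\mid A_v)$. Their weights are proportional to*
$$r=d\pi_v/d\nu\le\pi_v/\hat g.$$
*If the laws of $\varphi$ under $\hat g$ and $g_u$ are within $\zeta/2$ in total variation, then with probability at least $1-2e^{-cn}$ the pair $(u,v)$ is a step and $\hat g(A_v)\ge\rho/2$.*

*Proof.* For $v<q$, the first claim is the usual conditional law of the observations above an order statistic. The event $v=q$ is determined, almost surely, by which points lie in $A_q$. The claim therefore holds in that case too. The last claim follows from the Dvoretzky–Kiefer–Wolfowitz inequality, with accuracy $\zeta/4$. ∎

The last event in Lemma A.2 depends only on $v$. When analyzing a round, we condition on the past, on $v$ and on the elite indices, and we use the notation $K,\nu,r$.

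Put $y=\Sigma_v^{-1/2}(x-\mu_v)$ and let $y_{[j]}$ be its first $j$ coordinates. Define
$$F_j=\big(y_{[j]},\ y_{[j]}y_{[j]}^\top-I_j\big),\qquad \langle F\rangle=\frac1K\sum_i r(X_i)F(X_i),$$
where $F_j$ carries the Euclidean norm. For any normalized weights with $\|\sum_i w_iF_j(X_i)\|\le1$, the Gaussian fitted to $y_{[j]}$ satisfies
$$\Delta\big(\text{fit},\mathcal N(0,I_j)\big)\le3\Big\|\sum_i w_iF_j(X_i)\Big\|.\tag{2}$$
For the unclipped weights, the sum equals $\langle F_j\rangle/\langle1\rangle$.

**Lemma A.3 (Weighted averages).** *For $\tau>0$, let $\xi=(\mathbb E_{\pi_v}[r;r\le\tau]/K)^{1/2}+2\pi_v(r>\tau)$. Then*
$$\mathbb E|\langle1\rangle-1|\le\xi,\qquad \mathbb E|\langle y\rangle|\le d^{1/2+o(1)}\xi+\tfrac1d,\qquad \mathbb E\|\langle F_j\rangle\|\le j\,d^{o(1)}\xi+\tfrac1d .$$

*Proof.* Suppose that $\|F\|\le R$ on a set $\Omega$. Bound the contribution of $\Omega\cap\{r\le\tau\}$ by its variance, and the remaining contribution by twice its first absolute moment. This gives
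$$\mathbb E\|\langle F\rangle-\mathbb E_{\pi_v}F\|\le R\xi+2\,\mathbb E_{\pi_v}[\|F\|;\Omega^c].$$
For $F=1$, take $\Omega=\mathbb R^d$. In the other cases, take $\Omega=\{\max_l|y_l|\le10M\log d\}$. Then $\pi_v(\Omega^c)\le ed^{-9}$, and Cauchy–Schwarz bounds the last term by $1/d$. ∎

**Lemma A.4 (Final estimator).** *Suppose that $\Delta(\hat g,g)\to0$, and that $\pi_q(\pi_q/g>x)\to0$ as $x\to\infty$, uniformly in $d$. Then the estimate based on $\hat g$ satisfies $\hat p/p\to1$ in probability whenever $m\to\infty$.*

*Proof.* The same truncation gives $\mathbb E|\hat p/p-1|\le\sqrt{ex/m}+2\pi_q(\pi_q/\hat g>ex)$. Apply (1), let $d\to\infty$, and then let $x\to\infty$. ∎

### A.3 Two lemmas on quadratic polynomials

**Lemma A.5 (No gaps).** *Let $\pi=f(\cdot\mid A)$ with $A$ convex. Let $\ell$ be a quadratic polynomial with $\|\nabla^2\ell\|\le H$ and $\mathbb E_\pi|\nabla\ell|\le H$, where $H\ge1$. For every $s$,*
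$$\pi(s<\ell\le s+1)\ge\frac cH\min\{\pi(\ell\le s),\ \pi(\ell>s+1)\}.$$

*Proof.* Call the minimum $b$, and assume $b>0$. Put $H'=H(1+\sqrt{2\log(2/b)})$ and $\Omega=\{|\nabla\ell|\le H'\}$. By (F2), $\pi(\Omega^c)\le b/2$.

The set $\Omega$ is convex because $\nabla\ell$ is affine. Hence $\ell$ is $H'$-Lipschitz on $\Omega$, and (F2) applies to $\pi(\cdot\mid\Omega)$. Under this measure, the sets $\{\ell\le s\}\cap\Omega$ and $\{\ell>s+1\}\cap\Omega$ each have mass at least $b/2$. They are at distance at least $1/H'$.

Let $b'\in[b/2,1/2]$ be the smaller of the two masses. By isoperimetry, the mass between the sets is at least
$$\Phi\big(\Phi^{-1}(b')+1/H'\big)-b'\ge\frac{c\,b\sqrt{\log(2/b)}}{H'}\ge\frac{cb}H.$$
Multiplying by $\pi(\Omega)\ge3/4$ finishes the proof. ∎

**Lemma A.6 (Spreading).** *Let $z$ be standard Gaussian and let $\ell(z)=\ell_0+\sum_l(\alpha_lz_l^2/2+\beta_lz_l)$. Suppose that $\sum_l\min\{1,\alpha_l^2\}\ge B\ge1$. For $0<\delta\le c$ and every $s$,*
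$$e\,\mathbb P\big(\ell>s+\delta\sqrt B/4\big)\ge\mathbb P(\ell>s)-e^{-B/24}-Ce^{-c/\delta}.$$

*Proof.* Put $\gamma_l=(\alpha_l^2+\beta_l^2)^{1/2}$ and discard the coordinates with $\gamma_l=0$. Let $\omega_l=\min\{1,\gamma_l\}$ and $B'=\sum_l\omega_l^2\ge B$. Define
$$V_l=\frac{\alpha_lz_l+\beta_l}{\gamma_l},\qquad \delta_l=\frac{\delta\omega_l}{\sqrt{B'}},\qquad z_l'=z_l+\delta_lV_l .$$
Then
$$\ell(z')-\ell(z)=\sum_l\big(\delta_l\gamma_l+\tfrac12\alpha_l\delta_l^2\big)V_l^2\ge\frac{\delta}{2\sqrt{B'}}\sum_l\omega_l^2V_l^2 .$$
The $V_l$ are independent, with $\mathbb EV_l^2=1$ and $\mathbb EV_l^4\le3$. The lower-tail bound for sums of nonnegative variables gives $\sum_l\omega_l^2V_l^2\ge B'/2$, except with probability $e^{-B'/24}$. Hence
$$\mathbb P\big(\ell(z')>s+\delta\sqrt B/4\big)\ge\mathbb P(\ell(z)>s)-e^{-B/24}.$$
Since $\sum_l\delta_l^2=\delta^2$, the law of $z'$ is a Gaussian within $\Delta\le4\delta$ of the law of $z$. Lemma A.1 completes the proof. ∎

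## B Analysis of the General Model: Proof of Theorem 4.2(i)

Suppose that the levels so far form a chain of steps ending at $u$, and that $\Delta(\hat g,g_u)\le d^{-\varepsilon/4}$. This holds before the first round. By Lemmas A.1 and A.2, the next level $v$ gives a step $(u,v)$, except with probability $2e^{-cn}$.

Take $\tau=n/d$. By (1) and $\log n=d^{o(1)}$,
$$d\,\mathbb E_{\pi_v}\min\{1,r/\tau\}=\frac d\tau\int_0^\tau\pi_v(r>x)\,dx\le e\,\Gamma(u,v)+Cne^{-cd^{\varepsilon/4}}\le Cd^{-\varepsilon}.$$
Thus $\mathbb E_{\pi_v}[r;r\le\tau]\le Cnd^{-2-\varepsilon}$ and $\pi_v(r>\tau)\le Cd^{-1-\varepsilon}$. Since $K\ge\rho n$, we obtain $\xi\le Cd^{-1-\varepsilon/2}$.

Lemma A.3 now gives $\mathbb E\|\langle F_d\rangle\|\le d^{-\varepsilon/2+o(1)}$ and $\mathbb E|\langle1\rangle-1|\le1/d$. By Markov's inequality and (2), the new fit is within $d^{-\varepsilon/4}$ of $g_v$, except with probability $d^{-\varepsilon/4+o(1)}$. A union bound over $T=d^{o(1)}$ rounds proves the claim. ∎

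## C Random Matrix Analysis of Collapse: Proof of Theorem 4.2(ii)

Write $x=(x_\parallel,x_\perp)$, where $\varphi$ depends only on $x_\parallel\in\mathbb R^k$. Under both $\pi_u$ and $g_u$, the component $x_\perp$ is standard Gaussian and independent of $x_\parallel$. Fix $a=\min\{1/30,\varepsilon/9\}$.

For a positive definite matrix $\Sigma$ with eigenvalues $\sigma_l$, define
$$\Psi(\Sigma)=\sum_l\min\{1,(\sigma_l-1)^2\}.$$
Let $\mathrm{gm}(\Sigma)$ be the geometric mean of its $\lceil d/2\rceil$ largest eigenvalues.

A proposal $\hat g=\mathcal N(\hat\mu,\hat\Sigma)$ is *degenerate* if $\Psi(\hat\Sigma)\ge d^a$ and $\mathrm{gm}(\hat\Sigma)\le d^3$. It is *regular at level $u$* if:

- **(R1)** the $x_\parallel$-marginals of $\hat g$ and $g_u$ are within $\Delta\le d^{-1/4}$;
- **(R2)** $\frac14\Sigma_u\preceq\hat\Sigma\preceq d^{3/2}I$ and $|\hat\mu-\mu_u|\le1$;
- **(R3)** $\Psi(\hat\Sigma)<d^a$.

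A proposal that satisfies (R1) and (R2) is either regular or degenerate.

Within a round, put $z_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)$ and $\bar z=\sum_i w_iz_i$. The new covariance is
$$\Sigma'=\hat\Sigma^{1/2}\,\Xi\,\hat\Sigma^{1/2},\qquad \Xi=\sum_iw_iz_iz_i^\top-\bar z\bar z^\top.\tag{3}$$
We write $\ell=\log(f/\hat g)$. On $A_v$, this quadratic polynomial differs from $\log r$ by a constant.

### C.1 Degeneracy persists

**Lemma C.1.** *If $\hat g$ is degenerate, then $\int\sqrt{\pi_q\hat g}\le e^{-cd^a}$, and the next fit is degenerate with probability at least $1-e^{-cd}$.*

*Proof.* Let $\Sigma_\perp$ be the conditional covariance of $x_\perp$ given $x_\parallel$ under $\hat g$. Its inverse is a principal submatrix of $\hat\Sigma^{-1}$. We have $\Psi(\Sigma)=\int_0^1\#\{l:|\sigma_l-1|>\sqrt t\}\,dt$, so interlacing gives
$$\Psi(\Sigma_\perp)\ge\Psi(\hat\Sigma)-2k\ge d^a/2.$$
Let $\sigma_l$ now denote the eigenvalues of $\Sigma_\perp$. For every $x_\parallel$, the Hellinger affinity between the conditional laws of $x_\perp$ is at most
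$$\prod_l\Big(\frac{2\sqrt{\sigma_l}}{1+\sigma_l}\Big)^{1/2}\le e^{-c\Psi(\Sigma_\perp)}.$$
Integrating over $x_\parallel$ proves the first claim.

Conditioning on $A_v$ does not change the law of $x_\perp$ given $x_\parallel$. In whitened conditional coordinates, $\ell$ has the form in Lemma A.6, with $\alpha_l=1-\sigma_l$. Apply that lemma with $B=d^a/2$ and $\delta=d^{-a/4}$, and integrate over $x_\parallel$. With $h=d^{a/4}/6$, we obtain
$$e\,\nu(\ell>s+h)\ge\nu(\ell>s)-o(1/n)\qquad\text{for all }s.$$

The law of $\ell$ is continuous and $K>d$, so we can choose $s$ with $K\nu(\ell>s)=d/8$. Then $K\nu(\ell>s+h)\ge d/30$. By Chernoff's bound, except with probability $e^{-cd}$, at most $d/4$ elite points have $\ell>s$ and at least one has $\ell>s+h$. The points with $\ell\le s$ then have total weight at most $ne^{-h}$.

Before conditioning on the elite, the $n$ vectors $z_i$ are standard Gaussian. They all satisfy $|z_i|^2\le2d$, except with probability $e^{-cd}$. On these events, $\|\Xi\|\le2d$, and all but at most $d/4$ eigenvalues of $\Xi$ are at most $2dne^{-h}$. Therefore $\mathrm{gm}(\Xi)\le2d(ne^{-h})^{1/2}$.

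Norms of exterior powers are submultiplicative, so (3) gives
$$\mathrm{gm}(\Sigma')\le\mathrm{gm}(\hat\Sigma)\,\mathrm{gm}(\Xi)\le\tfrac12.$$
At least $d/2$ eigenvalues of $\Sigma'$ are thus at most $\frac12$, and $\Psi(\Sigma')\ge d/8$. ∎

### C.2 A dichotomy for regular proposals

**Lemma C.2.** *Let $\hat g$ be regular at level $u$. Condition on the elite indices and on a level $v$ such that $(u,v)$ is a step and $\hat g(A_v)\ge\rho/2$. Then one of the following holds.*

1. *The next fit is degenerate with probability at least $1-d^{-a/4}$.*
2. *We have $\Lambda(u,v)\le2d^{8a}$, and the next fit satisfies (R1) and (R2) at level $v$ with probability at least $1-d^{-a/4}$.*

*Proof.* Write $\pi=\pi_v$ and $N=d^{8a}$. Since $\nu$ has no atoms, there are a set $S$ and a number $\tau>0$ such that
$$\nu(S)=N/K,\qquad r\ge\tau\text{ on }S,\qquad r\le\tau\text{ off }S.$$

**First case: $K\pi(S^c)\le\tau d^{1+a}$.** Let $J=\{i:X_i\in S\}$ and $r_i=r(X_i)$. Define
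$$Z_0=\sum_{i\notin J}r_i,\qquad Z=\sum_ir_i,\qquad W_0=\sum_{i\notin J}r_iz_iz_i^\top,\qquad W=\sum_{i\in J}r_iz_iz_i^\top .$$
Form a second sample by redrawing the points indexed by $J$ independently from $\nu(\cdot\mid S)$. Mark its quantities with a tilde. The two samples are conditionally i.i.d. given $J$ and the points outside $J$.

With probability $1-O(d^{-a})$, all of the following hold:

- $N/2\le|J|\le2N$ and $Z_0\le\tau d^{1+2a}$;
- all $z_i$ and $\tilde z_i$ have squared norm in $[d/2,2d]$;
- distinct vectors among $\{z_i,\tilde z_i:i\in J\}$ have inner product at most $d^{2/3}$ in absolute value.

The first item follows from the Chernoff and Markov inequalities, because $\mathbb EZ_0=K\pi(S^c)$. For the other two, note that given $J$ the vectors are independent, each with density at most $Cn$ relative to a standard Gaussian. Their failure probability is therefore at most $Cn^Ce^{-cd^{1/3}}$.

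Work on this event. Since $Nd^{2/3}=o(d)$, Gershgorin's theorem shows that the Gram matrix of $\{z_i,\tilde z_i:i\in J\}$ is at least $(d/4)I$. Suppose, for a contradiction, that both $\Psi(\Sigma')<d^a$ and $\Psi(\tilde\Sigma')<d^a$.

Put $\eta=d^{-3a}$. Each of $\hat\Sigma$ and $\Sigma'$ has at most $d^{7a}$ eigenvalues outside $[1-\eta,1+\eta]$. Call the span of the other eigenvectors its central space. Let $V$ consist of the vectors $x$ such that

- $x\perp\bar z$;
- $x$ lies in the central space of $\hat\Sigma$;
- $\hat\Sigma^{-1/2}x$ lies in the central space of $\Sigma'$.

Then $V$ has codimension at most $2d^{7a}+1$. By (3),
$$|x^\top(W_0+W)x-Z|\le3\eta Z\qquad\text{for all unit }x\in V.\tag{4}$$
The space $V\cap\ker W$ has dimension at least $d/2$. Hence $Zd/4\le\operatorname{tr}W_0\le2dZ_0$, and so $Z\le8Z_0$. The same statements hold for the second sample, with a space $\tilde V$.

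Inside the span of $\{z_i,\tilde z_i:i\in J\}$, the vectors orthogonal to all these $\tilde z_i$ form a space of dimension $|J|>4d^{7a}+2$. This space contains a unit vector $x\in V\cap\tilde V$. We have $x^\top\tilde Wx=0$, and the Gram bound gives $x^\top Wx\ge\tau d/4$. Subtracting the two versions of (4) yields
$$\tau d/4\le Z-\tilde Z+48\eta Z_0 .$$
The same inequality holds with the samples exchanged. Averaging the two gives
$$\tau d/4\le48\eta Z_0\le48\tau d^{1-a},$$
which is a contradiction.

By conditional independence and Jensen's inequality, $\mathbb P(\Psi(\Sigma')<d^a)^2=O(d^{-a})$. On the event above we also have $\|\Sigma'\|\le2d\|\hat\Sigma\|\le d^3$. This proves alternative 1.

**Second case: $K\pi(S^c)>\tau d^{1+a}$.** In particular, $\tau<Kd^{-1-a}$.

*The tail of $r$.* We have $\nabla\ell(x)=\hat\Sigma^{-1}(x-\hat\mu)-x$. By (R2) and the hypotheses of the theorem, $\|\hat\Sigma^{-1}\|$, $|\hat\mu|$ and $|\mu_v|$ are at most $d^{o(1)}$. By (R3),
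$$\|\hat\Sigma^{-1}-I\|_F^2\le(1+\|\hat\Sigma^{-1}\|^2)\,\Psi(\hat\Sigma)\le d^{a+o(1)}.$$
Since $\Sigma_v\preceq I$, Lemma A.5 applies with $H=d^{a/2+o(1)}$. Also,
$$\pi(\tau<r\le e\tau)\le e\tau\,\nu(r>\tau)\le e\tau N/K.$$
It follows that
$$\min\{\pi(r\le\tau),\ \pi(r>e\tau)\}\le CHN\tau/K.$$
The first entry is at least $\pi(S^c)>d^{1+a}\tau/K$, which exceeds the right side. The bound therefore applies to the second entry, and
$$\pi(r>\tau)\le CHN\tau/K\le d^{-1+8a}.\tag{5}$$

*The bound on $\Lambda$.* The set $E=\{r_{uv}>n/d\}$ depends only on $x_\parallel$, and $g_u(E)\le(d/n)\pi(E)$. By (R1) and Lemma A.1,
$$\nu(E)\le\frac2\rho\,\hat g(E)\le\frac{Cd}n\,\pi(E)+Ce^{-cd^{1/4}}.$$
Insert this into $\pi(E)\le\tau\nu(E)+\pi(r>\tau)$. Using (5) and $\tau\le nd^{-1-a}$, we get
$$\pi(E)\le Cd^{-a}\pi(E)+o(1/d)+d^{-1+8a}.$$
Hence $\Lambda(u,v)=d\,\pi(E)\le2d^{8a}$.

*The next fit.* By (5), $\xi\le3d^{-(1+a)/2}$. Apply Lemma A.3 to $1$, $y$ and $F_k$, followed by Markov's inequality and (2). Except with probability $d^{-a/2+o(1)}$, we obtain $\frac12\le\langle1\rangle\le2$, property (R1), and the bound on the mean in (R2).

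For the covariance, let $Y=(1,y)$ and $G=\langle YY^\top\rangle$, so that $\mathbb EG=I_{d+1}$. We have $\|\Sigma'\|\le\operatorname{tr}G/\langle1\rangle$. This is at most $d^{3/2}$, except with probability $O(d^{-1/2})$.

For the lower bound, keep only the terms of $G$ with $r\le\tau$ and $\max_l|y_l|\le10M\log d$. Each kept term has norm at most $d^{-a+o(1)}$. The discarded region has $\pi$-mass at most $2d^{-1+8a}$. By Cauchy–Schwarz and Assumption 4.1(4), the sum of the kept terms has mean at least $\frac34I$. So (F3) gives $G\succeq\frac12I$, except with probability $\exp(-d^{a-o(1)})$. On this event, the weighted variance of $\theta^\top y$ for any unit vector $\theta$ is
$$\min_b\frac{\langle(\theta^\top y-b)^2\rangle}{\langle1\rangle}\ge\frac14 .$$
Thus $\Sigma'\succeq\frac14\Sigma_v$, which proves alternative 2. ∎

### C.3 End of the proof

The initial proposal is regular at level $-\infty$. Apply Lemmas A.1, A.2 and C.2 in each round, until the run stops, a degenerate fit appears, or $T$ rounds have passed. The total exceptional probability is $O(Td^{-a/4})=o(1)$.

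If no degenerate fit appeared, the levels would form a path with $\Lambda\le2d^{8a}<d^\varepsilon$ at every step. This contradicts the hypothesis. A degenerate fit therefore appears no later than the stopping round. By Lemma C.1, with probability tending to one, all later fits up to round $e^{c'd}$ are degenerate, for a small $c'>0$.

If the last fit $\hat g$ is degenerate, subadditivity of the square root gives
$$\mathbb E\big[\sqrt{\hat p/p}\ \big|\ \hat g\big]\le\sqrt m\int\sqrt{\pi_q\hat g}\le\sqrt m\,e^{-cd^a}.$$
For $m\le e^{d^{a/2}}$, Markov's inequality shows that $\hat p\le pe^{-d^{a/2}}$ with probability tending to one. ∎

## D Particular Cases

### D.1 Convex events

**Lemma D.1.** *If the sets $A_u$ are convex and depend on $k$ coordinates, then $g_u(A_u)\ge c_k$. Under (C), fix any $\zeta\le\min\{\rho/2,(\rho_0-\rho)/2\}$. Then the following hold.*

- *Every step has $v>u$ and $\pi_u(A_v)\ge c$.*
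- *Every chain of steps has length at most $C(1+\log(1/p))$.*
- *For every $\delta\in(0,1)$, all steps and the pair $(u,v)=(q,q)$ satisfy*
$$\pi_v(r_{uv}>e^s)\le C_\delta\,e^{-(1-\delta)\sqrt{2s}}\qquad(s\ge0).\tag{6}$$

*Proof.* Work in the $k$ relevant coordinates, whitened for $\pi_u$. There $g_u$ is standard Gaussian. The measure $\pi_u$ is isotropic and log-concave, with density $e^{-U(y)}$ on $A_u$ for a quadratic polynomial $U$.

By (F1), $A_u$ contains a centered ball of constant radius, on which $|U|\le C_k$. This proves the first claim. It also bounds the coefficients of $U$, so the density is at least $e^{-C_k(1+|y|^2)}$ throughout $A_u$. Consequently,
$$E\subset A_u\ \text{ and }\ g_u(E)\ge\zeta\quad\Longrightarrow\quad\pi_u(E)\ge c .$$

A step with $v<q$ has $g_u(A_v)\le g_u(A_u)-\zeta$. Hence $v>u$, and taking $E=A_u\setminus A_v$ gives $f(A_v)\le(1-c)f(A_u)$. This bounds the length of a chain. A step with $v=q$ has $v>u$ by definition. In both cases, taking $E=A_v$ gives $\pi_u(A_v)\ge c$.

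It follows that $\pi_v\le C\pi_u$ and $r_{uv}\le Ce^{|y|^2/2}$. Applying (F1) along a finite net of directions gives $\pi_u(|y|>t)\le C_\delta e^{-(1-\delta)t}$. This proves (6). ∎

Under (C), we take $T=C(1+\log(1/p))$ larger than the length of any chain, so that every path ends at $q$. Assumption 4.1(4) holds by (F1). By (6) and Lemma A.4, the conclusion of Theorem 4.2(i) then implies success.

*Proof of Corollary 4.4.* Split the expectation defining $\Gamma$ at $r_{uv}=n/d^3$. By (6),
$$\Gamma(u,v)\le\frac1d+C_\delta\,d\exp\Big(-(1-\delta)\sqrt{2\log(n/d^3)}\Big).$$
This is at most $d^{-c}$ once $(1-\delta)\sqrt{1+2\varepsilon}>1$. Theorem 4.2(i) applies. ∎

### D.2 Half-spaces

Let $\varphi(x)=x_1$ and $D=\log d$. Condition (C) holds with $\rho_0=\frac12$, and we choose $\zeta$ as in Lemma D.1. All finite levels on paths are then positive. By (F4), the structural hypotheses of Theorem 4.2(ii) also hold.

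For $u,t\ge0$, define
$$L_u(t)=\frac{(\sqrt{u^2+2t}-u)^2}{2\lambda(u)}=\frac{2t^2}{\lambda(u)\,(u+\sqrt{u^2+2t})^2}.$$
The ratio $L_u(t)/t$ is nondecreasing in $t$, and $L_u(t)/t^2$ is nonincreasing.

For large $d$, we have $L_u(D)\ge2D$ uniformly in $u\ge0$. Indeed, if $u\le D^{1/4}$, then $L_u(D)/D\ge(1-o(1))/\lambda(0)$. If $u>D^{1/4}$, then $L_u(D)/D\ge c\min\{u^2,D\}$.

**Lemma D.2.** *Fix $\varepsilon\in(0,1)$ and let $(u,v)$ be a step with $u\ge0$. If $\log n\ge(1+\varepsilon)L_u(D)$, then $\Gamma(u,v)\le d^{-c}$. If $\log n\le(1-\varepsilon)L_u(D)$, then $\Lambda(u,v)\ge d^{c}$.*

*Proof.* Parametrize $x_1>v$ by $t=(x_1^2-u^2)/2$. Lemma D.1 and (F4) give
$$Q(v)\asymp Q(u)\asymp e^{-u^2/2}\sqrt{\lambda(u)},\qquad \frac{x_1-\mu(u)}{\sqrt{\lambda(u)}}=\sqrt{2L_u(t)}+O(1).$$
Substituting into the densities of $\pi_v$ and $g_u$, we obtain
$$\log r_{uv}=L_u(t)-t+O\big(1+\sqrt{L_u(t)}\big),\qquad \frac{c\,e^{-s}}{1+\sqrt s}\le\pi_v(t\ge s)\le Ce^{-s}.\tag{7}$$
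Write $L_0=L_u(D)$.

For the first claim, let $\theta=1+\varepsilon/8$. The region $t>\theta D$ contributes at most $Cd^{1-\theta}$ to $\Gamma$. For $t\le\theta D$, the two monotonicity properties and $L_0\ge2D$ give
$$L_u(t)-2t\le\frac{t}{\theta D}\big(\theta^2L_0-2\theta D\big)\le\theta^2L_0-2D .$$
Sum (7) over unit intervals of $t$. The region $t\le\theta D$ then contributes at most
$$\frac{d^2}n\,\mathbb E_{\pi_v}[r_{uv};t\le\theta D]\le CD\exp\big(\theta^2L_0-\log n+O(\sqrt{L_0})\big)\le e^{-\varepsilon L_0/2}.$$

For the second claim, let $\theta=1-\varepsilon/4$. For $\theta D\le t\le D$, (7) gives
$$\log r_{uv}\ge\theta^2L_0-D-O(\sqrt{L_0})>\log(n/d).$$
This range has $\pi_v$-mass at least $cd^{-\theta}/\sqrt D-C/d\ge d^{-1+\varepsilon/5}$. ∎

*Proof of Theorem 4.3.* We first show that, for a suitable fixed $\zeta$ and large $d$,
$$\begin{aligned}&L_u(D)\le(1+\varepsilon/3)L&&\text{at every finite level }u<q\text{ of a path},\\&L_u(D)\ge(1-\varepsilon/3)L&&\text{at the last such level of each path}.\end{aligned}\tag{8}$$
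We take $\zeta$ small enough that $p<\rho-\zeta$, so that every path has such a level.

In case (a), $q^2\sim2\log(1/p)$, and
$$L_u(D)=\frac{2D^2}{u^2\lambda(u)\big(1+\sqrt{1+2D/u^2}\big)^2}.$$
Since $u^2\lambda(u)\to1$, the upper bound holds for $u_0\le u\le q$, where $u_0$ is a large constant. For $u\le u_0$, it holds because $L_u(D)=O(D)=o(L)$. The last level before $q$ satisfies $Q(q)\ge cQ(u)$ by Lemma D.1. Hence $u\sim q$ and $L_u(D)\sim L$.

In case (b), the level recursion is continuous in the level and in the elite fraction. Because $u_s<q<u_{s+1}$, for small $\zeta$ every path has exactly $s$ finite levels below $q$. These are as close as we wish to $u_1,\dots,u_s$. Now (8) follows, since $L_u(D)\sim D/\lambda(u)$ uniformly on bounded sets and $\lambda$ is continuous and decreasing.

Suppose that $\log n\ge(1+\varepsilon)L$. By (8), $\log n\ge(1+\varepsilon/2)L_u(D)$ at every finite level below $q$, so Lemma D.2 bounds $\Gamma$ for the steps that start there. This inequality also gives $n\ge d^{2+\varepsilon}$. The initial step has $r_{uv}\le2/\rho$, hence $\Gamma\le Cd^{-\varepsilon}$. Theorem 4.2(i) yields success.

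Suppose instead that $\log n\le(1-\varepsilon)L$. By (8), $\log n\le(1-\varepsilon/2)L_u(D)$ for the final step of every path. Lemma D.2 and Theorem 4.2(ii) yield collapse. ∎

### D.3 Events of bounded probability

*Proof of Corollary 4.5.* For $u\le q$ we have $\pi_u\le f/p_0$. Every unit projection of $\pi_u$ thus has density at most $1/p_0$ and Gaussian tails. It follows that $\Sigma_u\succeq cp_0^2I$, and that Assumption 4.1(4) holds with $M=O(1)$.

The Gaussian maximizes entropy for given first and second moments, so
$$\mathrm{KL}(g_u\|f)\le\mathrm{KL}(\pi_u\|f)\le\log(1/p_0).$$
Hence $|\mu_u|$ and $\|\Sigma_u-I\|_F$ are bounded. In an eigenbasis of $\Sigma_u$, put $b_l=(1+\theta)\sigma_l-\theta$. When all $b_l$ are positive,
$$\int f^{1+\theta}g_u^{-\theta}=\prod_l\frac{\sigma_l^{(1+\theta)/2}}{\sqrt{b_l}}\exp\Big(\frac{\theta(1+\theta)\mu_{u,l}^2}{2b_l}\Big).$$
For fixed $0<\theta<\lambda_*/(1-\lambda_*)$, the $b_l$ are bounded below. The logarithm of each factor is then $O((\sigma_l-1)^2+\mu_{u,l}^2)$, so the product is bounded. Therefore $\mathbb E_{\pi_v}r_{uv}^\theta\le C$.

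Let $\kappa=\max\{2,1/\lambda_*\}$ and $\theta=1/(\kappa-1+\varepsilon/2)$. This $\theta$ is admissible and smaller than $1$, so
$$\Gamma(u,v)\le Cd\,(d/n)^\theta\le Cd^{-\theta\varepsilon/2}.$$
Theorem 4.2(i) gives the first claim. The same moment bound, with a small $\theta$ depending on $p_0$, holds for $\pi_q/g_u$ at every $u\le q$. Lemma A.4 then gives the second claim. ∎

## E Analysis of Clipped Weights: Proof of Theorem 4.6

Choose $\zeta$ and $T$ as in Appendix D.1. Put $b=d^{\varepsilon/4}$ and $\delta_d=\exp(-(\log d)^{1/3})$. We show by induction that every fit is within $\delta_d$ of the population Gaussian at its level.

Suppose that $\Delta(\hat g,g_u)\le\delta_d$. By Lemma A.2, we may condition on a step $(u,v)$. By (1) and (6),
$$\pi_v(r>b/2)\le Ce^{-c\sqrt{\log d}}=o(\delta_d^2).\tag{9}$$
For $s>0$, let $S_s(F)=K^{-1}\sum_i\min\{r(X_i),s\}F(X_i)$. The clipped update averages $F$ as $S_s(F)/S_s(1)$, at the random threshold $s=b\langle1\rangle$.

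**Fluctuation.** Write $\min\{r,s\}=\int_0^s1\{r>x\}\,dx$, and note that $\mathbb E_\nu[\|F\|^2;r>x]\le\mathbb E_{\pi_v}\|F\|^2/x$. For $F=1$ and for $F=F_d$, this gives
$$\mathbb E\sup_{s\le b^2}\|S_s(F)-\mathbb ES_s(F)\|\le\int_0^{b^2}\Big(\frac{\mathbb E_{\pi_v}\|F\|^2}{xK}\Big)^{1/2}dx\le\frac{Cbd}{\sqrt n}\le Cd^{-\varepsilon/4}.$$
Both suprema are therefore at most $d^{-\varepsilon/8}$, except with probability $O(d^{-\varepsilon/8})$.

**Bias.** Under $\pi_v$, the vector $y$ consists of $k$ coordinates with bounded fourth moments and an independent standard Gaussian block. Splitting a matrix $B$ into the corresponding blocks shows that
$$\operatorname{Var}(\theta^\top y+y^\top By)\le C_k(|\theta|^2+\|B\|_F^2).$$
Let $\chi=(1-s/r)_+$, so that $0\le\chi\le1\{r>s\}$. For every deterministic $s\ge b/2$, Cauchy–Schwarz and (9) give
$$\|\mathbb ES_s(F_d)\|=\|\mathbb E_{\pi_v}[\chi F_d]\|\le C\sqrt{\pi_v(r>b/2)}=o(\delta_d),\qquad \mathbb ES_s(1)=1-o(1).$$

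**Conclusion.** On the event where both suprema are small, $\langle1\rangle\ge S_b(1)\ge\frac12$. By Markov's inequality, $\langle1\rangle\le b$ except with probability $1/b$. The random threshold then lies in $[b/2,b^2]$, and
$$\|S_s(F_d)\|/S_s(1)\le2\big(d^{-\varepsilon/8}+o(\delta_d)\big)\le\delta_d/3 .$$
By (2), the new fit is within $\delta_d$ of $g_v$.

The failure probability over all rounds is $O(Td^{-\varepsilon/8})=o(1)$. Every path ends at $q$, so the run stops within $T$ rounds. Finally, (6) and Lemma A.4 give $\hat p/p\to1$ in probability. ∎
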